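# Inverse Optimal Control with Box Constraints: Sharp Switching Bounds and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider inverse optimal control with quadratic features, linear dynamics, $d$ states and $m$ box-constrained inputs. For fixed $m$ and normalized data, the largest number of arcs of an optimal control is $\Theta(d^m)$. As a consequence, for fixed $m$ the response and the value function can be computed to $k$ bits in polynomial time. Under second-order growth, the weights can then be recovered with error $O(\delta)$ from $\delta$-accurate data in polynomial time. When $m$ is part of the input, computing the value function is PSPACE-complete, even for pure integrators on the unit horizon with symmetric bounds. Deciding whether a single weight is identifiable is PSPACE-hard, and so is approximating the optimal weight to constant accuracy.

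## 1 Introduction and Problem Formulation

### 1.1 Motivation

Inverse optimal control estimates the weights of a cost functional from observed optimal behaviour. Yu and Wang [1] study this bilevel problem for a strongly convex lower level with box constraints. Their analysis involves the lower-level value function, an identifiability hypothesis, and the set of times at which the switching function meets a bound. They prove that this set is finite for scalar systems, and note that their argument fails under coupling.

Because the lower level is strongly convex, it is usually treated as the easy part of the problem. We ask how complicated a coupled response can be, whether the value function can be evaluated efficiently, and whether identifiability can be checked. The decisive parameter is the number of constrained inputs.

### 1.2 Related work and positioning

**Switching structure.** Finiteness and uniform boundedness of the number of switchings go back to Brunovský [2] and Sussmann [3]. See [4, 5] for piecewise affine systems. Continuous-time multiparametric control enumerates the resulting arc sequences [6]. We know of no earlier result giving the order of growth in the dimension for several inputs.

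**Value functions and inverse optimization.** Solution methods for inverse optimal control rely on the lower-level value function [7, 8]. Inverse optimization with noisy data is NP-hard [9]. The estimator in Section 3.3 is the suboptimality loss; see [10].

**Complexity in continuous time.** Kawamura [11] proved that a Lipschitz differential equation can have a PSPACE-complete solution. His right-hand side is a polynomial-time computable function that reads the binary digits of time. Hardness is also known for unconstrained LQ problems of exponential dimension [12]. Our instances are autonomous, strongly convex and given by explicit matrices, so the optimal control must generate its own fast clocks.

**Borrowed tools.** Lemma 1 combines the Rolle inequality of Voorhoeve and Khovanskii–Yakovenko [13, 14] with a block version of Pólya's factorization [15]. Multiplying oscillations by composition is familiar from neural networks [16], as is separating scales to make a symmetric network act in one direction [17]. Section 3 uses a generalized conditional gradient iteration [18] and adaptive dyadic approximation [19]. The scheme in Appendix A for evaluating and then erasing a quantifier tree is Kawamura's.

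### 1.3 Contributions

**(C1) Sharp switching bound.** Every response has at most $(1+28\Lambda)(50d)^m\sqrt{m!}$ arcs, where $\Lambda$ is the dimensionless horizon defined below. The exponent of $d$ is optimal for every $m$ (Theorems 2 and 3).

**(C2) Tractability for fixed $m$.** The response and the value function are computable in time polynomial in the dimension, the conditioning and the number of correct digits. This yields a polynomial-time estimator of the weights (Theorem 6 and Corollary 7).

**(C3) Hardness for variable $m$.** Computing the value function is PSPACE-complete. Identifiability and the bilevel problem are PSPACE-hard with one unknown weight (Theorem 10).

Sections 2–4 prove these statements in order. The appendix contains the Boolean construction.

### 1.4 Functional setting

Let $\dot y=Ay+Bu$ and $y(0)=y^\circ$, with $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times m}$. For $x\in X_{\rm ad}$, the lower-level problem is
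$$
\varphi(x)=\min_{u_a\le u\le u_b}\Phi_x(u),\qquad \Phi_x(u)=x\cdot j(y)+\frac\sigma2\|u\|^2 .
$$
Unmarked norms of functions are norms in $L^2(0,T)$, and matrix norms are spectral. The unique solution is $\Psi(x)=(y_x,u_x)$. The inverse problem is
$$
\min_{x\in X_{\rm ad}}\ \frac12\|y_x-y^{\rm obs}\|^2+\frac\beta2\|u_x-u^{\rm obs}\|^2+R(x).\tag{IOC}
$$

### 1.5 Standing assumptions

**Assumption 1.** The set $X_{\rm ad}\subset\mathbb R^n_+$ is compact and convex, and the bounds $u_a\le u_b$ are constant. The features are $j_\ell(y)=\frac12\int_0^Ty^\top Q_\ell y\,dt$ with $Q_\ell\succeq0$.

Put $Q=\sum_\ell x_\ell Q_\ell$ and
$$
\Lambda=T\big(\|A\|+\|B\|\sqrt{\|Q\|/\sigma}\big).
$$
Replacing $(A,B,Q)$ by $(TA,TB,Q/\sigma)$, we may assume $T=\sigma=1$. This preserves $\Lambda$. The response is characterized by the state equation and
$$
\dot p=-A^\top p-Qy,\quad p(1)=0,\qquad \rho=-B^\top p,\qquad u=\operatorname{proj}\rho,\tag{1}
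$$
where $\operatorname{proj}$ is the projection onto the box.

The *status* of input $i$ is the pair of signs, in $\{-1,0,1\}$, of $\rho_i-u_{a,i}$ and $\rho_i-u_{b,i}$. An *arc* is a maximal interval, possibly a point, on which all statuses are constant. We write $N$ for the number of arcs.

**Assumption 2 (Sections 3 and 4).** The data are rational and written in binary. An integer $\Gamma\ge2$ is given that bounds $\|A\|$, $\|B\|$, $\|Q\|$ and $\sup_{0\le t\le1}\|e^{tA}\|$. For accuracy $2^{-k}$, the *size* of an instance is its bit length plus $\Gamma+k$. We write "poly" for a polynomial in the size.

## 2 Threshold Contacts in the Coupled Case

### 2.1 A Rolle lemma

For a vector function $f$, let $\operatorname{rot}f$ be the supremum of $\sum_i\angle(f(t_{i-1}),f(t_i))$ over finite increasing sequences of times at which $f\ne0$. An empty sum is zero. This quantity is lower semicontinuous under pointwise convergence. If $f$ is Lipschitz and nowhere zero, it is the length of the curve $f/|f|$.

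**Lemma 1 (Rotation bound).** Let $\dot v=Mv+L(t)Cv$ on a compact interval of length at most $1/(28\Lambda)$. Here $M\in\mathbb R^{D\times D}$ and $C\in\mathbb R^{s\times D}$ are constant, and $L$ is measurable. If $\|M\|\le\Lambda$ and $\|C\|\|L(t)\|\le\Lambda$, then
$$
\operatorname{rot}(Cv)\le(\pi+1)D .
$$

*Proof.* Rescale time so that $\Lambda=1$ and the interval starts at $0$.

*Step 1: a chain of outputs.* Let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $M$. Put
$$
\Pi_k=4^{-k}\prod_{l\le k}(M-\lambda_l),\qquad Y_k=C\Pi_kv\in\mathbb C^s .
$$
Then $\|\Pi_k\|\le2^{-k}$, $Y_D=0$ by Cayley–Hamilton, and
$$
\dot Y_k=4Y_{k+1}+\lambda_{k+1}Y_k+C\Pi_kL(t)Y_0\qquad(0\le k<D).
$$
Write this as $\dot Y=H(t)Y$. The norm $\|X\|_*=\sum_l\max_k\|X_{k,k+l}\|$ on block matrices is submultiplicative, and $\|H\|_*\le4+1+2=7$. The strictly lower block triangular part $X_-$ satisfies $\|X_-\|_*\le\|X\|_*$.

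*Step 2: factorization.* Solve $\dot G=G\,(G^{-1}HG)_-$ with $G(0)=I$. The solution is block lower triangular with identity diagonal. The function $\gamma=\max(\|G\|_*,\|G^{-1}\|_*)$ satisfies $\gamma\le1+7\int_0^t\gamma^3$. Hence $G$ exists on the whole interval, and $\gamma^2\le(1-14t)^{-1}\le2$.

The matrix $G^{-1}HG$ has superdiagonal blocks $4I$ and vanishes above them. Therefore $W=G^{-1}Y$ satisfies $W_0=Cv$ and, with $W_D=0$,
$$
\dot W_k=4W_{k+1}+\Delta_k(t)W_k,\qquad \|\Delta_k\|\le14 .\tag{2}
$$
In particular $\int\|\Delta_k\|\le\frac12$.

*Step 3: the Rolle inequality.* Regard $\mathbb C^s$ as $\mathbb R^{2s}$. If $U_k$ is the fundamental matrix of $\Delta_k$, then
$$
W_k=U_k\Big(W_k(0)+4\int_0^tU_k^{-1}W_{k+1}\Big),
$$
and the integral traces a null set. We can thus perturb $W_{D-1}(0),\dots,W_0(0)$ in turn, by arbitrarily small amounts, so that no $W_k$ has a zero. By lower semicontinuity it suffices to treat such solutions of (2).

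For $k<D-1$ put $e_k=W_k/|W_k|$, $\alpha=\angle(W_k,W_{k+1})$ and $c=4|W_{k+1}|/|W_k|$. Define $e_{D-1}$ in the same way. Differentiating $e_k$ and $\cos\alpha=e_k\cdot e_{k+1}$ gives, almost everywhere,
$$
|\dot e_k|\le c\sin\alpha+\|\Delta_k\|,\qquad
\dot\alpha\le-c\sin\alpha+\|\Delta_k\|+|\dot e_{k+1}| .
$$
The second inequality also holds where $\alpha\in\{0,\pi\}$, since $\dot\alpha=0$ almost everywhere on that set. Adding and integrating yields
$$
\operatorname{rot}W_k\le\operatorname{rot}W_{k+1}+\pi+1 .
$$
Finally, $\operatorname{rot}W_{D-1}\le\frac12$. ∎

### 2.2 The upper bound

**Theorem 2 (Number of arcs).** For all weights, bounds and initial states,
$$
N\le(1+28\Lambda)\,(50d)^m\sqrt{m!}\,.
$$

*Proof.* If $B=0$ or $Q=0$, then $\rho=0$. Otherwise put $\mu=\|Q\|^{1/2}/\|B\|$ and $v=(\dot y,\dot p/\mu)$. This function is Lipschitz, and (1) gives
$$
\dot v=\begin{pmatrix}A&-\mu B\Theta(t)B^\top\\-Q/\mu&-A^\top\end{pmatrix}v,
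\qquad \dot\rho=Cv,\quad C=(0,\,-\mu B^\top).
$$
Here $\Theta$ is diagonal, with $\Theta_{ii}$ the indicator of $u_{a,i}<\rho_i<u_{b,i}$. For every diagonal $0$–$1$ matrix $\Theta$, the displayed matrix has norm at most $\Lambda$.

Let $J$ be an interval of length at most $1/(28\Lambda)$ on which all inputs outside a set $I$ have constant status. We show by induction on $s=|I|$ that $J$ meets at most $(50d)^s\sqrt{s!}$ arcs. The case $s=0$ is clear.

Let $s\ge1$. The entries of $\Theta$ outside $I$ are constant on $J$ and can be absorbed into a constant matrix $M$. Lemma 1 then applies with the rows of $C$ indexed by $I$. It gives $\operatorname{rot}\dot\rho_I\le2d(\pi+1)$ on $J$.

Let $r(t)$ be the rotation of $\dot\rho_I$ on $J$ up to time $t$. The level sets of $\lfloor\sqrt s\,r(t)\rfloor$ divide $J$ into at most $10d\sqrt s$ intervals. On each of them, any two nonzero values of $\dot\rho_I$ make an angle smaller than $1/\sqrt s$.

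Every unit vector in $\mathbb R^s$ has a coordinate of modulus at least $1/\sqrt s$. Hence on each of these intervals some $\rho_i$ with $i\in I$ is monotone. That interval splits into at most five on which the status of input $i$ is constant. Apply the induction hypothesis to these at most $50d\sqrt s$ intervals.

To finish, cover $[0,1]$ by $\lceil28\Lambda\rceil$ intervals $J$ and take $s=m$. ∎

### 2.3 Sharpness

**Theorem 3 (Lower bound).** For every $m\ge1$ and odd $q\ge3$, there is an instance with $d=mq+2$, $\Lambda\le2$ and $u_a=-u_b<0$ for which $N\ge q^m$. Thus, for fixed $m$, the maximum of $N$ over instances with $\Lambda\le2$ is $\Theta(d^m)$.

*Proof. Step 1: square waves.* Let $S_i(t)=(-1)^{\lfloor q^it\rfloor}$, which changes sign under translation by $q^{-i}$. Put $E_{i,0}=S_i$, and let $E_{i,r}$ be the unique primitive of $E_{i,r-1}$ with the same antiperiodicity.

Write $\{\cdot\}$ for the fractional part. The functions $E_{i,0},\dots,E_{i,q}$ form a basis of the functions $S_i(t)P(\{q^it\})$ with $\deg P\le q$. The continuous ones are spanned by $E_{i,1},\dots,E_{i,q}$.

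Now let $P(s)=\pm\prod_{l=0}^q(s-l/q)$, with the sign that makes $P$ positive on $(0,1/q)$. Put
$$
\eta_i(t)=S_{i-1}(t)P(\{q^{i-1}t\}),\qquad 1\le i\le m .
$$
Since $P(0)=P(1)=0$ and $P'(1)=-P'(0)$, the function $\eta_i$ is $C^1$. Consequently there are constants $c_{ir}$ with
$$
\dot\eta_i=\sum_{r=1}^qc_{ir}E_{i-1,r},\qquad \eta_i(1)=0 .
$$
As $q$ is odd, $\operatorname{sign}\eta_i=S_i$ outside $q^{-i}\mathbb Z$.

*Step 2: the instance.* Take states $y_{0,0}$, $y_{m,1}$, and $y_{i,r}$ for $0\le i<m$, $1\le r\le q$. Let $\dot y_{0,0}=0$ and $\dot y_{i,1}=u_i$ for $i\ge1$. For the remaining states let $\dot y_{i,r}=y_{i,r-1}$. Impose
$$
|u_i|\le\delta^{2i},\qquad y_{i,r}(0)=\delta^{2i}E_{i,r}(0).
$$
Let $Q$ have the entry $\delta c_{ir}$ in position $((i,1),(i-1,r))$ and in its transpose. Let every diagonal entry be $\delta\sum_{i,r}|c_{ir}|$, and all other entries zero. Then $Q\succeq0$, and $\Lambda\le2$ for small $\delta$.

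*Step 3: the limit $\delta\to0$.* The bounds give $y_{i,r}=O(\delta^{2i})$. For $i\ge1$ and $r\ge2$, the adjoint equation then gives $p_{i,r}=O(\delta^{2i+1})$. Hence $\tilde\eta_i=\delta^{1-2i}\rho_i$ satisfies $\tilde\eta_i(1)=0$ and
$$
\dot{\tilde\eta}_i=\sum_rc_{ir}\,\delta^{-2(i-1)}y_{i-1,r}+O(\delta^2),\qquad
\delta^{-2i}u_i=\operatorname{proj}_{[-1,1]}(\tilde\eta_i/\delta).
$$
We have $y_{0,r}=E_{0,r}$ on $[0,1)$. Induction on $i$ now shows that $\tilde\eta_i\to\eta_i$ uniformly, that $\delta^{-2i}u_i\to S_i$ boundedly almost everywhere, and that $\delta^{-2i}y_{i,r}\to E_{i,r}$ uniformly.

For small $\delta$, the values of $\rho_m$ at the $q^m$ points $(l+\frac12)q^{-m}$ therefore lie alternately above and below the box. Other dimensions $d$ are reached by adding unused states. ∎

### 2.4 Strict complementarity

Strict complementarity holds almost everywhere exactly when the contact set $\bigcup_i\{\rho_i\in\{u_{a,i},u_{b,i}\}\}$ is null. By Theorem 2, this set either has at most $N$ points or contains an interval. The second case occurs in the two-agent model of [1], which is why we count arcs.

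**Example 1.** Let $\sigma=1$, $B=I$, $A=\operatorname{diag}(a_1,a_2)=\operatorname{diag}(-\frac6{23},\frac{18}{19})$ and
$$
y^\top Qy=\tfrac32(y_1-y_2)^2+\sum_i(1-a_i^2)y_i^2 .
$$
Take $y^\circ=(3,5)$ and $u_b=-u_a=(\frac{18}{23},\frac{90}{19})$, on the time interval $[-t_0,\ln2]$ with $t_0>0$. For $t\le0$ put
$$
y=(3,5),\qquad \rho_1=\tfrac{18}{23},\qquad \rho_2=-\tfrac{90}{19}+\tfrac8{a_2}(1-e^{-a_2t}).
$$
For $t\ge0$ put
$$
y=(4\cosh t-\cosh2t,\ 4\cosh t+\cosh2t),\qquad \rho=\dot y-Ay .
$$
On $[0,\ln2]$, both components of $\rho$ move monotonically from a bound to $0$. Substitution verifies the optimality system. The first input is biactive on all of $[-t_0,0]$.

**Proposition 4 (Generic weights).** Let $A$ be invertible and all bounds nonzero. There is a proper algebraic subset of $\mathbb R^n$ such that, for all weights outside it and all initial states, the contact set has at most $N$ points.

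*Proof.* On an arc with free inputs $I$, the pair $z=(y,p)$ solves $\dot z=Hz+h$. Here $h$ depends only on the statuses, and
$$
H=\begin{pmatrix}A&-B_IB_I^\top\\-Q&-A^\top\end{pmatrix}.
$$
If $H(y,p)=0$, then $y^\top Qy=-|B_I^\top p|^2$. This forces $B_I^\top p=0$, then $y=0$, then $p=0$. So $H$ is invertible.

It follows that a component of $\rho$ that is constant on a nondegenerate arc equals its value at the equilibrium $-H^{-1}h$. This value is a rational function of $x$ that vanishes at $x=0$. It equals a nonzero bound only on a proper algebraic subset. There are finitely many statuses, components and bounds. ∎

## 3 Polynomial-Time Evaluation and Weight Recovery

### 3.1 An inexact iteration

Fix $x$ and write $u^*=u_x$. For any control $u$, let $\rho[u]$ be obtained from the state and adjoint equations. Then $\rho[u]=\rho[0]-Ku$, where $K=S^*QS$ and $S:L^2\to L^2$ is the linear part of the control-to-state map.

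Put $\kappa=1+\Gamma^5$ and $|e|_K=\|K^{1/2}e\|=\|Q^{1/2}Se\|$. The formula $S^*f(t)=B^\top\int_t^1e^{(s-t)A^\top}f(s)\,ds$ gives
$$
\|K\|\le\kappa-1,\qquad
\big\|\tfrac d{dt}Ke\big\|\le(\Gamma+\Gamma^3)\Gamma^{1/2}|e|_K\le\kappa|e|_K .\tag{3}
$$

**Lemma 5.** Let $\varepsilon_0\ge|u^*|_K$ and $\varepsilon_l=\varepsilon_0(1-\frac1{2\kappa})^l$. Suppose that $u^0=0$ and
$$
u^{l+1}=\big(1-\tfrac1\kappa\big)u^l+\tfrac1\kappa v^l,\qquad
\|v^l-\operatorname{proj}\rho[u^l]\|\le\frac{\varepsilon_l}{2\kappa}.
$$
Then $|u^l-u^*|_K\le\varepsilon_l$ and $\|v^l-u^*\|\le\kappa\varepsilon_l$.

*Proof.* Put $e^l=u^l-u^*$. The projection acts componentwise, so $v^l-u^*=-\Theta Ke^l+\xi$. Here $0\preceq\Theta\preceq I$ is a multiplication operator and $\|\xi\|\le\varepsilon_l/(2\kappa)$. Thus
$$
K^{1/2}e^{l+1}=\Big(I-\tfrac1\kappa\big(I+K^{1/2}\Theta K^{1/2}\big)\Big)K^{1/2}e^l+\tfrac1\kappa K^{1/2}\xi .
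$$
The operator in parentheses is self-adjoint with spectrum in $[0,1-1/\kappa]$. Both estimates follow by induction. ∎

The box provides a rational $\varepsilon_0\le2^{\rm poly}$, so polynomially many steps give accuracy $2^{-k}$. It remains to keep the descriptions of the iterates short.

### 3.2 The response and the value function

**Theorem 6 (Evaluation).**

(a) An admissible piecewise polynomial control $v$ with $\|v-u_x\|\le2^{-k}$, and the value $\varphi(x)$ to within $2^{-k}$, can be computed in time polynomial in the size and in $N$. In particular, the time is $(\text{size})^{O(m)}$.

(b) For arbitrary $m$, the value $\varphi(x)$ can be computed to within $2^{-k}$ in polynomial space.

*Proof.* (a) Compute a bound $C_*\le2^{\rm poly}$ for $\varepsilon_0$ and for $\Gamma|(\dot y,\dot p)|$ along the response. At step $l$ put $\theta=\varepsilon_l/(12\kappa)$, and choose $\nu\le{\rm poly}$ with $C_*/(\nu+1)!\le\theta$. Construct $v^l$ as follows.

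1. Replace the matrix exponentials in $\rho[u^l]$ by Taylor polynomials. This gives a rational piecewise polynomial $r$ with $\|r-\rho[u^l]\|_\infty\le\theta$.
2. Starting from $[0,1]$, accept a dyadic interval $J$ if the $L^2(J)$-distance from $r$ to the polynomials of degree at most $\nu$ is at most $3\theta|J|^{1/2}$. Otherwise bisect $J$.
3. On the accepted intervals take the best approximations. Round their coefficients to dyadic numbers, with total error at most $\theta$. Call the result $\tilde r$.
4. On each piece, enclose the real roots of the nonzero polynomials $\tilde r_i-u_{a,i}$ and $\tilde r_i-u_{b,i}$ in dyadic intervals. Make their total length at most $\theta^2/(1+|u_b-u_a|^2)$. Put $v^l=u_a$ on these intervals and $v^l=\operatorname{proj}\tilde r$ elsewhere.

The total error is at most $6\theta$, as Lemma 5 requires. We next count the intervals in step 2.

Let $h=(12\kappa^2)^{-2}$ and $|J|\le h$. By (3) and Lemma 5, the function $\rho[u^l]-\rho[u^*]$ varies by at most $|J|^{1/2}\kappa\varepsilon_l\le\theta$ on $J$. So $J$ is accepted whenever $\rho[u^*]$ is uniformly within $\theta$ of a polynomial of degree at most $\nu$ on $J$.

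This holds if $|J|\le\theta/C_*$. It also holds if the interior of $J$ lies in one arc. Indeed, $(\dot y,\dot p)$ then solves a constant linear system whose matrix has norm at most $2\Gamma^2\le1/h$. The Taylor remainder of $\rho[u^*]$ is thus at most $C_*/(\nu+1)!$.

At each dyadic level, fewer than $N$ intervals contain an endpoint of an arc in their interior. The number of bisections is therefore at most
$$
2/h+N\log_2(2C_*/\theta).
$$
It follows that the description length of $v^l$ is bounded by a fixed polynomial in the size and $N$, regardless of the description length of $u^l$. Since
$$
u^l=\kappa^{-1}\sum_{i<l}(1-1/\kappa)^{l-1-i}v^i,
$$
the description of $u^l$ is polynomially bounded too.

Each step uses only rational integration, linear algebra and univariate root isolation, and so takes polynomial time. The algorithm does not need to know $N$. Finally, $\Phi_x$ has Lipschitz constant at most $2^{\rm poly}$ on the box, and $\Phi_x(v)$ is evaluated as in step 1. Theorem 2 gives the last assertion.

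(b) Use Lemma 5 with piecewise constant $v^l$ on a uniform grid of $2^{\rm poly}$ cells. On each cell let $v^l$ be the projection of a rounded value of $\rho[u^l]$ at the left endpoint. This is accurate enough, because $\rho[u^l]$ has Lipschitz constant at most $2^{\rm poly}$.

That value is an affine combination of cell values of $v^0,\dots,v^{l-1}$. Each coefficient can be computed to polynomially many bits in polynomial time. Accumulate the sum term by term, recomputing cell values when they are needed. The recursion has polynomial depth and uses polynomial space at each level. The cost is summed in the same way. ∎

### 3.3 Noise-stable recovery

Let $(y^\dagger,u^\dagger)=\Psi(x^\dagger)$. The growth condition of [1] requires the noiseless misfit to be at least a positive multiple of $|x-x^\dagger|^2$ near $x^\dagger$. Under it, [1] obtains an $O(\delta)$ error for local minimizers close to $x^\dagger$. The following estimator needs no initial guess.

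**Corollary 7 (Recovery).** Fix $m$. Let $X_{\rm ad}$ be a rational box on which $\|Q\|\le\Gamma$. Given rational $\hat\jmath$ and $\delta\in(0,1)$ with $|\hat\jmath-j(y^\dagger)|\le\delta$, one can compute $\hat x\in X_{\rm ad}$ such that
$$
\tfrac12\|u_{\hat x}-u^\dagger\|^2\le\delta|\hat x-x^\dagger|+\delta^2 .
$$
The time is polynomial in $\Gamma$ and the bit length of the input. Under the growth condition, $|\hat x-x^\dagger|=O(\delta)$.

*Proof.* The function $x\mapsto x\cdot\hat\jmath-\varphi(x)$ is convex, with Lipschitz constant at most $2^{\rm poly}$. On a box, the ellipsoid method minimizes such a function to accuracy $\delta^2$ in polynomial time, given approximate evaluations [20, Section 4.3]. Theorem 6 supplies them. Let $\hat x$ be the output, and put
$$
D(x)=\Phi_x(u^\dagger)-\varphi(x)=(x-x^\dagger)\cdot j(y^\dagger)+\varphi(x^\dagger)-\varphi(x).
$$
Then $D(\hat x)\le\delta|\hat x-x^\dagger|+\delta^2$. Strong convexity gives $D(x)\ge\frac12\|u_x-u^\dagger\|^2$.

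The misfit is at most a multiple of $\|u_x-u^\dagger\|^2$. So the growth condition gives $D(x)\ge c|x-x^\dagger|^2$ near $x^\dagger$. Since $D$ is convex and $D(x^\dagger)=0$, this extends to all of $X_{\rm ad}$ with a smaller $c>0$. The rate follows. ∎

A state observation with $L^2$-error $\delta$ determines the feature values up to $O(\delta)$, so the corollary covers the noise model of [1].

## 4 Hardness of the Value Function, Identifiability, and the Bilevel Problem

### 4.1 Cascades

Write $\operatorname{clip}$ for the projection onto $[0,1]$.

**Definition 1.** A *cascade* consists of gates $i=1,\dots,g$. Gate $i$ has an input $\eta_i$ and an output $v_i$ on $[0,1]$, with
$$
\ddot\eta_i=c_{i0}+\sum_{1\le j<i}c_{ij}v_j,\qquad \dot\eta_i(0)=0,\qquad \eta_i(1)=\tau_i,
$$
where $c_{ij}$ and $\tau_i$ are rational. Each gate is either a *clip*, with $v_i=\operatorname{clip}\eta_i$, or a *relay*, with $v_i=\mathbf 1_{\{\eta_i>0\}}$.

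A *bound* for the cascade is an integer $L\ge g+15$ with the following properties:

- $\sum_{j\ge0}|c_{ij}|\le L$ and $|\tau_i|+1\le L$ for every gate;
- $\operatorname{meas}\{|\eta_i|\le e\}\le Le$ for every relay and every $e>0$.

Deciding the truth of $\forall\xi_r\exists\xi_{r-1}\cdots\forall\xi_2\exists\xi_1\,\psi$, with $r\ge2$ even and $\psi$ in conjunctive normal form, is PSPACE-complete [21].

**Lemma 8 (Encoding).** From such a formula one can compute, in polynomial time, a cascade and a bound with the following properties. The last gate is a clip with $\tau_g=-\frac12$. If the formula is true, then $\eta_g\equiv-\frac12$. If it is false, then $\eta_g(0)=-\frac12$, $|\dot\eta_g|\le64$, and $\eta_g\ge\frac12$ on $[\frac7{16},\frac9{16}]$.

*Proof.* See Appendix A. ∎

In particular, $\zeta_*=\int_0^1(1-t)v_g\,dt$ is zero for a true formula and at least $\frac1{32}$ for a false one.

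### 4.2 Realization by coupled integrators

Fix a cascade with bound $L$. Put $\delta=(5L^2)^{-g-2}$ and $s_i=\delta^{8i}$. Let $\omega_i=\delta$ for relays and $\omega_i=1$ for clips, and put $o_i=\omega_i/2$. For the last gate we also allow the choice $o_g=-\frac12$.

Take agents $\dot y_i=u_i$, indexed by $i=-1,0,1,\dots,g$, with bounds
$$
|u_{-1}|\le1,\qquad|u_0|\le1,\qquad -s_io_i\le u_i\le s_i(\omega_i-o_i)\quad(i\ge1).
$$
Let $Q$ be symmetric, with diagonal entries $\delta^4$ and $Q_{0,-1}=0$. For $i\ge1$ and $1\le j<i$, put
$$
Q_{ij}=\frac{s_ic_{ij}}{s_j\omega_j},\qquad
Q_{i,-1}=-\frac{8s_i(\tau_i-o_i)}{\delta^2},\qquad
Q_{i0}=s_i\Big(c_{i0}+\frac12\sum_{j\ge1}c_{ij}\Big)-Q_{i,-1}.
$$
The off-diagonal absolute row sums are at most $9L^2\delta^6<\delta^4$. Hence $0\prec Q\preceq I$. Let
$$
y^\circ=-\delta^{-1}Q^{-1}(2,1,0,\dots,0)^\top .
$$
All these data are computable in polynomial time.

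Agents $-1$ and $0$ create a short terminal layer, which reconciles the conditions $\rho(1)=0$ and $\eta_i(1)=\tau_i$. Put
$$
w_{-1}=\min\{1,2(1-t)/\delta\},\qquad w_0=\min\{1,(1-t)/\delta\}.
$$
Let $\chi$ solve $\ddot\chi=8\delta^{-2}(w_{-1}-w_0)$ with zero initial data. Then $\chi=0$ on $[0,1-\delta]$, and $\chi(1)=8\delta^{-2}(\delta^2/6-\delta^2/24)=1$.

For an admissible control $u$ with state $y$, define
$$
\rho=-\int_t^1Qy,\qquad
\tilde v_i=\frac{u_i/s_i+o_i}{\omega_i}\in[0,1],\qquad
\tilde\eta_i=\frac{\rho_i}{s_i}+o_i+(\tau_i-o_i)\chi .
$$

**Lemma 9 (Realization).** If $u_i=(\operatorname{proj}\rho)_i$ for all $i<g$, then $\|\tilde\eta_g-\eta_g\|_\infty\le2^{-20}$.

*Proof.* We use that $\|f\|_\infty\le\|\ddot f\|_{L^1}$ whenever $\dot f(0)=f(1)=0$. We have $\ddot\rho=Qu$, $\dot\rho(0)=Qy^\circ$ and $|(Qu)_j|\le2\delta^4$. Hence $\|u_j-w_j\|_\infty\le2\delta^4$ for $j=-1,0$.

For $i\ge1$, the function $\tilde\eta_i$ has the same boundary data as $\eta_i$. Moreover,
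$$
\ddot{\tilde\eta}_i=c_{i0}+\sum_{1\le j<i}c_{ij}\tilde v_j+r_i,
$$
where
$$
r_i=\Big(c_{i0}+\frac12\sum_{j\ge1}c_{ij}\Big)(u_0-1)
+\frac{8(\tau_i-o_i)}{\delta^2}\big(u_0-w_0-u_{-1}+w_{-1}\big)
+\sum_{j\ge i}\frac{Q_{ij}u_j}{s_i}.
$$
Therefore $\|r_i\|_{L^1}\le L(\delta/2+2\delta^4)+32L\delta^2+3\delta^4\le L\delta$.

Put $e_i=\|\tilde\eta_i-\eta_i\|_\infty$. For $1\le j<g$ we have $\tilde v_j=\operatorname{clip}(\tilde\eta_j/\omega_j)$ on $[0,1-\delta]$. For a clip, this differs from $v_j$ by at most $e_j$. For a relay, it equals $v_j$ wherever $|\eta_j|>e_j+\delta$. In both cases
$$
\|\tilde v_j-v_j\|_{L^1}\le\delta+L(e_j+\delta).
$$
Thus $e_i\le L^2\max_{j<i}e_j+3L^2\delta$, where an empty maximum is zero. By induction, $e_i\le(5L^2)^i\delta\le(5L^2)^{-2}\le2^{-20}$. ∎

### 4.3 The hardness theorem

**Theorem 10 (Hardness).** The following problems are PSPACE-hard under polynomial-time Turing reductions, even for $A=0$, $B=I$ and $T=\sigma=1$.

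(a) Given $0\prec Q\preceq I$, $y^\circ$, $u_b>0$ and $k$ in unary, compute to within $2^{-k}$ the value
$$
\min\Big\{\frac12\int_0^1\big(y^\top Qy+|\dot y|^2\big)dt:\ y(0)=y^\circ,\ |\dot y_i|\le u_{b,i}\Big\}.
$$

(b) For $X_{\rm ad}=\{1\}\times[0,1]$, distinguish instances in which $\Psi$ is constant from instances in which $\Psi$ is injective.

(c) For the same $X_{\rm ad}$, with constant $y^{\rm obs}$, $\beta=0$ and linear $R$, approximate a global minimizer of (IOC) to within $2^{-20}$.

By Theorem 6(b), problem (a) is PSPACE-complete.

*Proof.* (a) Append to the cascade of Lemma 8 a clip whose input has terminal value $0$ and has the previous output as its second derivative. Let $g$ now denote this gate, and increase $L$ by one. Then $\eta_g(0)=-\zeta_*$.

Realize the cascade with all $o_i=\omega_i/2$, so that the box is symmetric. By Lemma 9, the optimal control satisfies
$$
\big|\rho_g(0)/s_g+\tfrac12+\zeta_*\big|\le2^{-20}.
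$$
Let $V(y^\circ)$ be the optimal value, which is convex in $y^\circ$. Using the same control from the initial state $y^\circ+h$ gives
$$
V(y^\circ+h)\le V(y^\circ)-h\cdot\rho(0)+\tfrac12|h|^2 .
$$
Applying this to $\pm h$ and using convexity, we obtain
$$
|V(y^\circ+h)-V(y^\circ)+h\cdot\rho(0)|\le\tfrac12|h|^2 .
$$
Take $h$ of length $2^{-10}s_g$ in direction $g$. Two values of $V$, each with accuracy $2^{-22}s_g^2$, then determine $\rho_g(0)/s_g$ to within $2^{-10}$. This separates $\zeta_*=0$ from $\zeta_*\ge\frac1{32}$.

(b) Realize the cascade of Lemma 8 itself, with $o_g=-\frac12$. Add an agent $g+1$ with the same initial state as agent $g$ and with both bounds equal to $s_g/2$. Let $j_1$ be the feature defined by $Q$, and let
$$
j_2(y)=\frac12\int_0^1(y_g-y_{g+1})^2dt .
$$
The function $z=(y_g-y_{g+1})/s_g=\int_0^t\tilde v_g$ is nondecreasing, with values in $[0,1]$.

The feature $j_2$ does not enter the optimality conditions of the inputs $i<g$. Lemma 9 therefore applies to the response for every weight $(1,x_2)$. The optimality condition for input $g$ reads
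$$
\tilde v_g(t)=\operatorname{clip}\Big(\tilde\eta_g(t)-x_2\int_t^1z\Big).\tag{4}
$$

If the formula is true, then $\tilde\eta_g<0$, so $\tilde v_g=0$ and $z=0$. The response then solves the optimality system for $x_2=0$. Hence $\Psi$ is constant.

If the formula is false, then $\tilde\eta_g(\frac12)>0$, so (4) excludes $\tilde v_g\equiv0$. Also, $\tilde v_g$ is continuous and $\tilde v_g(1)=0$. There is thus a time $t<1$ with $0<\tilde v_g(t)<1$, and $\int_t^1z>0$. At this time (4) determines $x_2$ from the response. Hence $\Psi$ is injective.

(c) Keep the instance of (b). Put $e=2^{-20}$ and
$$
\zeta(x_2)=\int_0^1z=\int_0^1(1-t)\tilde v_g .
$$
We claim that, for a false formula,
$$
\zeta(x_2)\ge\zeta_*-e-x_2,\qquad \zeta(1)\le\zeta_*+e-2^{-16}.\tag{5}
$$
The first inequality follows from (4). The second is clear if $\zeta(1)\le\frac1{64}$.

Suppose then that $x_2=1$ and $\zeta(1)>\frac1{64}$. Monotonicity of $z$ gives $\int_t^1z\ge\frac1{128}$ for $t\le\frac12$. By Lemma 8, $\eta_g\in[\frac14,\frac12]$ on a subset of $[0,\frac12]$ of measure at least $\frac1{256}$. On that set $\tilde v_g\le v_g+e-\frac1{128}$, and elsewhere $\tilde v_g\le v_g+e$. Integrating against $1-t$ proves (5).

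Choose a rational $\lambda\le2^{\rm poly}$ with $\frac12\|y\|^2\le\lambda e$ for all admissible states. Let
$$
y_g^{\rm obs}=-\lambda/s_g,\qquad y^{\rm obs}_{g+1}=\lambda/s_g,\qquad R(x)=2^{-17}\lambda x_2,
$$
with the other components of $y^{\rm obs}$ zero. Up to an additive constant, the objective of (IOC) divided by $\lambda$ is
$$
\zeta(x_2)+2^{-17}x_2+\|y_x\|^2/(2\lambda).
$$
For a true formula, the unique minimizer is $x_2=0$. For a false formula, compare any minimizer with $x_2=1$ and use (5). This gives $x_2\ge2^{-17}-3e>2^{-18}$. Accuracy $2^{-20}$ separates the two cases. ∎

**Remark 1 (Scope).** The reductions use numbers of exponentially different magnitudes, each with polynomially many bits. Part (a) concerns running time polynomial in $\log(1/\varepsilon)$, the standard that finite-dimensional convex quadratic programs meet. For data of moderate magnitude, time discretization still gives running time polynomial in $1/\varepsilon$. We do not claim that exact identifiability, or global minimization of (IOC) for arbitrary data, is tractable for fixed $m$.

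## Appendix A Encoding Quantified Formulas

### A.1 Periodic signals

A *signal* of a cascade is a function that may serve as the input of a new gate, as in Definition 1. Signals form a vector space over $\mathbb Q$ containing $1$ and $t^2$.

For $h\in\{1,\frac12,\frac14,\dots\}$, an *$h$-carrier* is an even, $2h$-periodic, $C^1$, piecewise quadratic function with rational coefficients and breakpoints. It is specified by its restriction to $[0,h]$.

**Lemma 11.** Given finitely many carriers, one can compute in polynomial time a cascade of relays in which they are all signals, together with a bound.

*Proof.* Let $E_1=-t^2$ on $[0,1]$. For $h\le\frac12$, let $E_h$ be the $h$-carrier with $E_h=h^2/8-t^2/2$ on $[0,h/2]$ and $E_h(h-t)=-E_h(t)$. Each $E_h$ is strictly decreasing on $[0,h]$.

Suppose that $E_h$ is a signal, and let $a\in(0,h)$ be rational. A relay with input $E_h-E_h(a)$ outputs the even $2h$-periodic extension of $\mathbf 1_{[0,a)}$.

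The second derivative of any $h$-carrier is a rational combination of $1$ and such outputs, one for each breakpoint in $(0,h)$. Its first derivative vanishes at $0$, and its value at $1$ is a known rational number. So it becomes a signal once these relays are appended. This applies in particular to $E_{h/2}$, which needs two relays. Hence $E_h$ is reached with $2\log_2(1/h)$ relays.

Finally, $|E_h(t)-E_h(a)|\ge\frac12\min(a,h-a)\,|t-a|$ on $[0,h]$. The relay therefore satisfies the measure condition with constant $4/(h\min(a,h-a))$, which has polynomial bit length. ∎

### A.2 Proof of Lemma 8

*Step 1: the tree.* Identify true with $1$ and false with $0$. Put $F_0=\psi$ and $F_l=\neg\exists\xi_l\,F_{l-1}$. Then $F_r$ is the value of the formula.

Divide $[0,1]$ into *blocks of level $l$*, of length $h_l=4^{l-r}$, for $0\le l\le r$. A block of level $l\ge1$ has four children. Assign them the values $\xi_l=0,1,1,0$, in this order. A block $J$ of level $l$ then determines $\xi_{l+1},\dots,\xi_r$, and hence a value $F_l(J)$. The *window* of $J$ is its central part, of length $h_l/8$.

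*Step 2: pulses.* Fix a nonzero rational $C^1$ piecewise quadratic function $b$, supported in $[0,\frac1{64}]$, with $0\le b\le1$. Put $c_*=\frac1{64}\int b$. Define $\frac12$-carriers by
$$
\gamma^+(t)=b(t-\tfrac7{64})+b(t-\tfrac{23}{64}),\qquad
\gamma^-(t)=b(t-\tfrac8{64})+b(t-\tfrac{24}{64})\qquad(0\le t\le\tfrac12).
$$
On $[0,1]$ they are supported in the windows of the four quarters.

Let $\alpha,\alpha'\ge0$. Multiply $c_*^{-1}(\gamma^+-\gamma^-)$ by $\alpha$ on the outer quarters and by $\alpha'$ on the inner quarters. Integrate twice, with zero initial data. The result rises monotonically by $\alpha$ and then by $\alpha'$, and it is even about $\frac12$. It therefore has the following properties:

$(*)$ It is nonnegative and equals $\alpha+\alpha'$ on $[\frac7{16},\frac9{16}]$. It vanishes with its derivative at $0$ and $1$. Its slope has modulus at most $64\max(\alpha,\alpha')$.

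Put $\gamma_l^\pm(t)=\gamma^\pm(t/h_l)$. For $1\le l\le r$, choose an $(h_l/2)$-carrier $X_l$ with values in $[0,1]$ and a bounded number of pieces per period. We require that $X_l$ equal the assigned value of $\xi_l$, except within $h_0/16$ of the times at which that value changes. By Lemma 11, all these carriers are signals of a cascade of polynomial size.

*Step 3: the gates.* For each clause $C$, let $X_C$ be the sum of $X_l$ over its positive literals and of $1-X_l$ over its negative literals. Then $X_C\ge0$. On the supports of $\gamma_0^\pm$, it equals the number of true literals of $C$. Append the clips
$$
v_C^\pm=\operatorname{clip}(\gamma_0^\pm-X_C),\qquad\text{and let}\qquad
\ddot Z_0=\frac1{c_*h_0^2}\sum_C(v_C^+-v_C^-).
$$
For $l=1,\dots,r$, append the clips
$$
v_l^\pm=\operatorname{clip}(\gamma_l^\pm-Z_{l-1}),\qquad\text{and let}\qquad
\ddot Z_l=\frac{v_l^+-v_l^-}{c_*h_l^2}.
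$$
All $Z_l$ have zero initial data.

*Step 4: correctness.* We prove three statements by induction on $l$:

- $Z_l\ge0$.
- $Z_l$ and $\dot Z_l$ vanish at the endpoints of every block $J$ of level $l$.
- On the window of $J$, the function $Z_l$ is a constant integer, which is zero exactly when $F_l(J)=1$.

The second statement gives $Z_l(1)=0$. So $Z_l$ is a signal with known terminal value, and the next gates are well defined.

On a block of level $0$, we have $v_C^\pm=\gamma_0^\pm$ if $C$ is violated and $v_C^\pm=0$ otherwise. The statements follow from $(*)$, with $\alpha=\alpha'$ equal to the number of violated clauses.

Let $l\ge1$, and let $J'$ be a child of $J$. The pulses $\gamma_l^\pm$ take values in $[0,1]$ and vanish on $J'$ outside its window. The induction hypothesis gives
$$
v_l^\pm=F_{l-1}(J')\,\gamma_l^\pm\qquad\text{on }J'.
$$
Thus $(*)$ applies, with $\alpha$ and $\alpha'$ the values of $F_{l-1}$ for $\xi_l=0$ and $\xi_l=1$. Their sum is zero exactly when $F_l(J)=1$.

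Finally, append a clip with input $Z_r-\frac12$. If the formula is true, then $\alpha=\alpha'=0$ at level $r$, so $Z_r\equiv0$. If it is false, $(*)$ gives the stated properties. The number of gates is linear in the length of the formula, and all coefficients and the bound have polynomial bit length. ∎
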